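\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Cfb}{\mathcal{C}_{\mathrm{fb}}}
\newcommand{\PD}{\mathcal{R}_{\mathrm{PD}}}
\newcommand{\DM}{\mathcal{R}_{\mathrm{DM}}}
\newcommand{\ER}{\mathcal{R}_{\mathrm{ER}}}
\newcommand{\ein}{e_{\mathrm{in}}}
\newcommand{\eout}{e_{\mathrm{out}}}

\title{Deferred Measurement and Entanglement Recycling\\ in a Quantum Network with Classical Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classical communication over a finite-dimensional two-user quantum multiple access channel (MAC) with noiseless classical feedback of unlimited rate. As in the model of Levi and Pereg, the transmitters may have quantum memory but share no prior entanglement. We derive a single-letter achievable region that contains their partial decode region for every such channel. The receiver decodes a cooperative codeword before choosing the feedback measurement, and the feedback also renews entanglement that the transmitters spend on encoding. For the qubit SWAP channel, we achieve a sum rate above $1.6115$ and strictly above every partial decode sum rate. For a family of classical-quantum MACs, we attain the feedback sum capacity, while the partial decode region attains at most a fraction $3/4+o(1)$ of it. For all $\varepsilon>0$ and integers $L\geq1$, we construct a MAC with quantum inputs and a classical output whose partial decode sum rate is at most $\varepsilon$, even after regularization, whereas our region contains $(L,L)$.
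\end{abstract}

\section{Introduction}

In a quantum network, returning classical bits is usually much cheaper than forwarding quantum systems. It is therefore useful to know how much a classical back link can add to the communication rates. The multiple access channel (MAC) \cite{Winter01} is a basic setting for this question, because its transmitters benefit from coordination. Entanglement between the transmitters is one means of coordination, for quantum MACs \cite{KW} and for classical ones \cite{Leditzky,PDB}. With causal state information, the gain can be unbounded \cite{YaoJafar}. In those works the entanglement is supplied in advance. Czekaj \cite{Czekaj} used entanglement swapping between parallel channels, without feedback, to obtain superactivation for quantum MACs.

For classical MACs, feedback gains go back to Gaarder and Wolf \cite{GW} and to Cover and Leung \cite{CL}. The Cover--Leung scheme was extended to generalized feedback \cite{Carleial,Kramer} and improved in \cite{BL,VP}. By the cut-set bound, feedback can at most double the sum capacity of a classical two-user MAC. For a single-user quantum channel, classical feedback leaves the capacity unchanged if the channel is entanglement breaking \cite{BN}. For other channels it can help, by creating entanglement between the sender and the receiver \cite{BDSS,SS}. See \cite{Wilde26} for recent upper bounds.

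Levi and Pereg \cite{LP} introduced the quantum MAC with classical feedback. Their main theorem establishes the partial decode region $\PD$, which is, to our knowledge, the best general inner bound for this model. Their scheme has two restrictions. The receiver applies one fixed instrument to every output before decoding anything, and the two channel inputs are never entangled.

In this paper we remove both restrictions. We define regions $\DM$ (deferred measurement) and $\ER$ (entanglement recycling), and prove that
\[
\PD(\cN)\subseteq\DM(\cN)\subseteq\ER(\cN)\subseteq\Cfb(\cN)
\]
for every finite-dimensional quantum MAC $\cN$. The first two inclusions can each be strict.
\begin{itemize}
\item For the qubit SWAP channel, the rates computed in \cite{LP} have sum at most $\log3\approx1.585$. The largest sum rate in $\DM$ is $1.6115\ldots$, and that in $\ER$ is strictly larger.
\item For an explicit family of classical-quantum MACs, $\DM$ attains the feedback sum capacity and $\PD$ attains at most a fraction $3/4+o(1)$ of it.
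\item For suitable MACs with quantum inputs and a classical output, the sum rate in $\ER$ is arbitrarily large. At the same time, the regularized partial decode sum rate and the sum capacity without feedback are arbitrarily small. Thus neither the classical factor of two nor the conclusion of \cite{BN} extends to entanglement-breaking MACs.
\item For a measurement in a Haar-random basis of $\mathbb C^d\otimes\mathbb C^d$, with high probability, the sum rate in $\PD$ is bounded by a constant and that in $\ER$ is at least $\frac14\log d-1$.
\end{itemize}

Our code starts from the block Markov code of \cite{LP} and splits the cooperative message into two layers. One layer is decoded backward, as in \cite{LP}. The other is decoded immediately, as in the original scheme of \cite{CL}, and it selects the feedback instrument. Gentle decoding of one message before processing another was used without feedback in \cite{Winter01,YHD}. Once all messages are decoded, the receiver measures what remains of his systems and swaps entanglement \cite{ZZHE} onto the transmitters, who distill it \cite{DW} for later blocks. This leads to a balance condition on entanglement, similar in spirit to the conditions on classical correlation in \cite{HW,VP}. We show that the same condition lets the transmitters start without any entanglement.

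Section~\ref{sec:def} fixes the notation and Section~\ref{sec:code} describes the coding model. Section~\ref{sec:main} gives the two regions and the examples, and Section~\ref{sec:sum} concludes. Appendix~\ref{app:tools} lists the known results that we use. Appendix~\ref{app:ach} proves achievability, and Appendix~\ref{app:ex} contains the remaining proofs.

\section{Definitions and Channel Model}\label{sec:def}

\subsection{Notation}
All alphabets are finite and all Hilbert spaces are finite dimensional. Logarithms are to base $2$, and $h$ is the binary entropy function. Bold letters denote sequences of length $n$. We ignore the rounding of numbers of bits and ebits. For a rate region $\mathcal R$, let
\[
\Sigma(\mathcal R)=\sup\{R_1+R_2:(R_1,R_2)\in\mathcal R\}.
\]
This number is unchanged when $\mathcal R$ is replaced by its closed convex hull.

\subsection{States, Instruments, and Information Measures}
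We write $\Phi_D$ for the projector onto $D^{-1/2}\sum_{i=1}^D\ket{ii}$, and count it as $\log D$ ebits. An instrument $\Gamma_{B\to\bar BZ}$ is a channel whose output $Z$ is classical. Entropy $H$, mutual information $I$, and relative entropy $D(\cdot\|\cdot)$ are as in \cite{WildeBook}. The coherent information is $I(F_1\rangle F_2)=H(F_2)-H(F_1F_2)$. The Clifford group on any number of qubits, taken modulo phases, is a finite unitary $2$-design \cite{DLT}.

\subsection{Quantum Multiple-Access Channel}
A quantum MAC is a channel $\cN_{A_1A_2\to B}$ from two transmitters, Alice~1 and Alice~2, to a receiver, Bob. It is used memorylessly. It is \emph{classical-quantum} if it first measures each input in a fixed basis. It is a \emph{measurement MAC} if $B$ is classical. Both types are entanglement breaking.

\section{Coding With Classical Feedback}\label{sec:code}

\begin{definition}[Feedback code]
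In a $(2^{nR_1},2^{nR_2},n)$ code, Alice~$k$ has a message $m_k\in[1:2^{nR_k}]$ and a memory $\tilde A_k$, which is initially trivial. At time $i$ she applies a channel $\tilde A_{k,i-1}\to A_{k,i}\tilde A_{k,i}$ that depends on $m_k$ and on her past feedback $z_k^{i-1}$, and she sends $A_{k,i}$. Bob applies an instrument to $B_i$ and his own memory, and returns classical outcomes $z_{1,i}$ and $z_{2,i}$ without noise. The sizes of the feedback alphabets are unrestricted. After time $n$, Bob measures his systems to estimate $(m_1,m_2)$.
\end{definition}

The capacity region $\Cfb(\cN)$ is the closure of the set of rate pairs for which the error probability, with independent uniform messages, can be made to vanish as $n\to\infty$.

\begin{remark}[Relation to the model of \cite{LP}]
Fix $(m_k,z_k^{i-1})$, compose Alice~$k$'s first $i$ maps, and trace out her memory. The resulting states on $A_k^i$ are backward compatible in the sense of \cite[Def.~1]{LP}. Conversely, by Uhlmann's theorem, every backward compatible family arises in this way. Hence the two models coincide.
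\end{remark}

The partial decode region $\PD(\cN)$ consists of the nonnegative pairs that satisfy
\begin{equation}\label{eq:PD}
\begin{aligned}
R_1&\le I(V_1;Z_2|UX_2)+I(X_1;\bar BZ_1Z_2|UV_1X_2),\\
R_2&\le I(V_2;Z_1|UX_1)+I(X_2;\bar BZ_1Z_2|UV_2X_1),\\
R_1+R_2&\le I(V_1;Z_2|UX_2)+I(V_2;Z_1|UX_1)+I(X_1X_2;\bar BZ_1Z_2|UV_1V_2),\\
R_1+R_2&\le I(X_1X_2;\bar BZ_1Z_2)
\end{aligned}
\end{equation}
for some distribution $p_Up_{V_1X_1|U}p_{V_2X_2|U}$, inputs $\theta^{x_1}\otimes\varphi^{x_2}$, and instrument $\Gamma_{B\to\bar BZ_1Z_2}$. Theorem~2 of \cite{LP} states that $\PD(\cN)\subseteq\Cfb(\cN)$.

\section{Main Results}\label{sec:main}

In our schemes both transmitters receive the same feedback. We say that Bob \emph{announces} it.

\subsection{Deferred Measurement Region}
Choose a distribution
\begin{equation}\label{eq:pmf}
p_{QU}\,p_{V_1X_1|QU}\,p_{V_2X_2|QU},
\end{equation}
input states $\theta^{q,x_1}_{A_1}$ and $\varphi^{q,x_2}_{A_2}$, and an instrument $\Gamma^q_{B\to\bar BZ}$ for each value $q$. Given the classical variables, Bob's states before and after the instrument are
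\[
\omega_B^{qx_1x_2}=\cN(\theta^{q,x_1}\otimes\varphi^{q,x_2}),\qquad
\omega_{\bar BZ}^{qx_1x_2}=\Gamma^q(\omega_B^{qx_1x_2}).
\]
Let $\mathcal P(\omega)$ be the set of nonnegative pairs with
\begin{equation}\label{eq:P}
\begin{aligned}
R_1&\le I(V_1;Z|QUX_2)+I(X_1;\bar BZ|QUV_1X_2),\\
R_2&\le I(V_2;Z|QUX_1)+I(X_2;\bar BZ|QUV_2X_1),\\
R_1+R_2&\le I(V_1;Z|QUX_2)+I(V_2;Z|QUX_1)+I(X_1X_2;\bar BZ|QUV_1V_2),\\
R_1+R_2&\le I(Q;B)+I(X_1X_2;\bar BZ|Q).
\end{aligned}
\end{equation}
Define $\DM(\cN)$ as the union of $\mathcal P(\omega)$ over all these choices.

\begin{theorem}[Deferred measurement]\label{thm:DM}
Every quantum MAC satisfies $\PD(\cN)\subseteq\DM(\cN)\subseteq\Cfb(\cN)$.
\end{theorem}

For the first inclusion, take $Q$ constant and $Z=(Z_1,Z_2)$. The second is proved in Appendix~\ref{app:ach}.

\begin{remark}[The role of $Q$]
A time-sharing variable could also select the instrument, but it would carry no information. Here $Q$ contributes the term $I(Q;B)$, evaluated \emph{before} the measurement. In particular, if $\Gamma^q$ does not disturb the states that occur with $Q=q$, the last bound in \eqref{eq:P} equals $I(QX_1X_2;B)$. This holds even if the instruments for different $q$ are incompatible.
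\end{remark}

\subsection{Entanglement Recycling Region}
We now let the transmitters encode into a shared state and keep quantum systems $F_1$ and $F_2$.

\begin{definition}[Configuration]\label{def:conf}
A configuration consists of the following.
\begin{enumerate}
\item A distribution \eqref{eq:pmf}, a pure state $\psi_{E_1E_2}$, encoding channels $\mathcal E_k^{q,x_k}:E_k\to A_kF_k$, and instruments $\Gamma^q_{B\to\bar BZ}$. These define
\[
\omega^{qx_1x_2}_{BF_1F_2}=\cN\circ(\mathcal E_1^{q,x_1}\otimes\mathcal E_2^{q,x_2})(\psi),\qquad
\omega^{qx_1x_2}_{\bar BZF_1F_2}=\Gamma^q(\omega^{qx_1x_2}_{BF_1F_2}),
\]
and $\mathcal P(\omega)$ is again given by \eqref{eq:P}.
\item A POVM $\Lambda^{q,x_1,x_2,z}$ on $\bar B$ for each $(q,x_1,x_2,z)$, with outcome $J$. Put $W=(Q,X_1,X_2,Z,J)$. For $p_W(w)>0$, let $\tau^w_{F_1F_2}$ be the state conditioned on $W=w$, and let
\[
e_1(w)=I(F_1\rangle F_2)_{\tau^w},\qquad e_2(w)=I(F_2\rangle F_1)_{\tau^w}.
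\]
\item Disjoint subsets $\mathcal W_1,\mathcal W_2$ of the support of $W$, with $e_k(w)>0$ for $w\in\mathcal W_k$.
\end{enumerate}
The entanglement consumed, the entanglement recovered, and the distillation overheads are
\[
\ein=H(E_1)_\psi,\qquad
\eout=\sum_{k=1}^2\sum_{w\in\mathcal W_k}p_W(w)e_k(w),\qquad
\kappa_k=\sum_{w\in\mathcal W_k}p_W(w)\bigl[H(F_k)_{\tau^w}-e_k(w)\bigr].
\]
\end{definition}

We have $\kappa_k\ge0$, with equality if $\tau^w$ is pure for all $w\in\mathcal W_k$. Define
\[
\ER(\cN)=\DM(\cN)\ \cup\bigcup_{\substack{\text{configurations}\\ \text{with }\eout>\ein}}
\bigl\{(R_1,R_2)\in\mathbb R_{\geq0}^2:\ (R_1+\kappa_1,R_2+\kappa_2)\in\mathcal P(\omega)\bigr\}.
\]

\begin{theorem}[Main theorem]\label{thm:ER}
Every quantum MAC satisfies $\ER(\cN)\subseteq\Cfb(\cN)$.
\end{theorem}

The proof is in Appendix~\ref{app:ach}. The state $\psi$ is not given to the transmitters. They produce every copy of it through the channel and the feedback link, and all these channel uses are counted in the rate.

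The next lemma, proved in Appendix~\ref{app:ex}, lets us compare the regions without optimizing over instruments. With $Q$ constant, it applies to every point of $\PD$.

\begin{lemma}\label{lem:out}
Write $X=(X_1,X_2)$. Every pair in $\mathcal P(\omega)$ satisfies
\begin{align}
R_1&\le I(X_1;B|QUX_2),\qquad R_2\le I(X_2;B|QUX_1),\label{eq:o1}\\
R_1+R_2&\le I(QX;B),\label{eq:o2}\\
R_1+R_2&\le I(X;B|QU)+I(X;Z|QU).\label{eq:o3}
\end{align}
\end{lemma}

\subsection{The Qubit SWAP Channel}
This channel \cite{KW} exchanges its two input qubits with probability $1/2$. Equivalently, it removes the coherence between the singlet and the symmetric subspace. The evaluation in \cite{LP} uses a measurement with three outcomes, and its sum rate is at most $\log3$. Put
\[
f(s)=h(s)+(1-s)\log3,\qquad g(s)=f(s)-2s.
\]
Since $g'(s)=\log\frac{1-s}{12s}$, the function $g$ decreases for $s\geq1/13$. Let $\alpha^*\approx0.24655$ be the unique solution in $[0.1,0.5]$ of $2h(\alpha)=g(\alpha(1-\alpha))$.

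\begin{theorem}\label{thm:swap}
For the qubit SWAP channel,
\[
\Sigma(\PD)\le\Sigma(\DM)=2h(\alpha^*)=1.6115\ldots<\Sigma(\ER).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound on $\DM$.} Let $\vec b_k$ be the Bloch vector of Alice~$k$'s average input given $(Q,U)$. Define $\alpha\in[0,\frac12]$ by $(1-2\alpha)^2=\frac12\mathbb E(|\vec b_1|^2+|\vec b_2|^2)$. By \eqref{eq:o1} and data processing, $R_k\le\mathbb E\,h\bigl((1-|\vec b_k|)/2\bigr)$. The function
\[
y\mapsto h\Bigl(\frac{1-\sqrt y}2\Bigr)=1-\frac1{\ln2}\sum_{j\ge1}\frac{y^j}{2j(2j-1)}
\]
is concave, so $R_1+R_2\le2h(\alpha)$.

The average singlet probability is $s=\frac14(1-\mathbb E\,\vec b_1\cdot\vec b_2)\ge\alpha(1-\alpha)$, and $H(B)\le f(s)$. A product input has singlet probability $s'\le\frac12$, so its output entropy is at least $h(s')\ge2s'$. Thus \eqref{eq:o2} gives $R_1+R_2\le g(s)$. Use the first bound if $\alpha\le\alpha^*$ and the second otherwise. In both cases $R_1+R_2\le2h(\alpha^*)$.

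\emph{A family of inputs.} Let $Q$ index a uniformly random one-qubit Clifford unitary $C_Q$. Let $U$ be constant, and let $V_k=X_k$ be Bernoulli$(\alpha)$ bits, independent of each other and of $Q$. For $\beta\in[0,\frac12]$, take
\[
\ket\psi=\sqrt{1-\beta}\,\ket{00}-\sqrt\beta\,\ket{11},\qquad \xi=\sqrt{\beta(1-\beta)}.
\]
Alice~$k$ flips her qubit if $x_k=1$, applies $C_q$, and sends it. The instrument $\Gamma^q$ is the projective measurement of the parity of the two qubits in the basis $\{C_q\ket0,C_q\ket1\}$. It returns $Z=X_1\oplus X_2$ and leaves the state unchanged. Hence \eqref{eq:P} reduces to $R_k\le h(\alpha)$ and $R_1+R_2\le I(QX_1X_2;B)$.

If $x_1=x_2$, the output is pure and symmetric. Otherwise it is a mixture of the singlet, with weight $\frac12+\xi$, and one symmetric pure state. Averaging over $Q$ makes the output uniform on the symmetric subspace. With $s=\alpha(1-\alpha)$, we get
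\begin{equation}\label{eq:swap}
I(QX_1X_2;B)=f\bigl(s(1+2\xi)\bigr)-2s\,h\bigl(\tfrac12+\xi\bigr)\ \ge\ f\bigl(s(1+2\xi)\bigr)-2s .
\end{equation}
For $\beta=0$ the inputs are product states, and $\alpha=\alpha^*$ gives $\Sigma(\DM)=2h(\alpha^*)$.

\emph{Recycling.} For $\beta>0$, add a value $Q=\star$ of probability $\lambda$, for which $X_1,X_2$ are constant and $\Gamma^\star$ is the identity. When $Q=\star$, Alice~$k$ sends half of a locally prepared EPR pair, and $F_k$ consists of the other half together with $E_k$. Bob's POVM $\Lambda$ is the Bell measurement. Bell states are eigenvectors of the swap, so $\tau^w$ is then the product of $\psi$ and a Bell state. Let $\mathcal W_1$ be the event $Q=\star$ and let $\mathcal W_2$ be empty. Then $\kappa_1=\kappa_2=0$, $\ein=h(\beta)$, and $\eout=\lambda(1+h(\beta))$. Each bound in \eqref{eq:P} is at least $1-\lambda$ times its previous value. Letting $\lambda$ decrease to $h(\beta)/(1+h(\beta))$ gives
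\[
\Sigma(\ER)\ge\frac{\min\{2h(\alpha),\ f(s(1+2\xi))-2s\}}{1+h(\beta)} .
\]
At $\alpha=\alpha^*$ we have $s<\frac14$, and therefore $f'(s)=\log\frac{1-s}{3s}>0$. Take $\alpha=\alpha^*+\mu\xi$ with a sufficiently small constant $\mu>0$. As $\xi\to0$, both terms of the minimum exceed $2h(\alpha^*)$ by at least a positive constant times $\xi$. On the other hand, $h(\beta)=O(\xi^2\log\frac1\xi)=o(\xi)$. Hence $\Sigma(\ER)>2h(\alpha^*)$.
\end{proof}

\subsection{A Classical-Quantum MAC}
Deferred measurement alone can gain a constant factor. Let $d\ge5$ be prime, $r=\lceil\log d\rceil$, and $\mathcal S=\mathbb F_d^{r-1}$. For $y\in\mathbb F_d^r$, define
\[
\ket{\phi_y}=\frac1{\sqrt d}\sum_{j\in\mathbb F_d}e^{2\pi i(y_1j+y_2j^2+\dots+y_rj^r)/d}\ket j .
\]
For each $s\in\mathcal S$, the vectors $\phi_{(a,s)}$, $a\in\mathbb F_d$, form an orthonormal basis.

Alice~$k$'s input is $(a_k,s_k)\in\mathbb F_d\times\mathcal S$. The output consists of a qudit in the state $\phi_{(a_1+a_2,\,s_1)}$ and a classical symbol $G\in\mathcal S$. The channel tosses a hidden coin $K\sim\text{Bernoulli}(1/r)$. If $K=1$ and $s_1=s_2$, then $G=s_1$. Otherwise $G$ is uniform. Let $\gamma$ be the relative entropy between the distribution of $G$ for a fixed input with $s_1=s_2$ and the uniform distribution. By convexity, and by the entropy bound for a mixture,
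\begin{equation}\label{eq:gamma}
\log d-2\le\tfrac{r-1}r\log d-h(\tfrac1r)\le\gamma\le\tfrac{r-1}r\log d .
\end{equation}

\begin{theorem}\label{thm:cq}
For this channel,
\[
\Sigma(\DM)=\Sigma(\Cfb)=\log d+\gamma\ge2\log d-2,\qquad
\Sigma(\PD)\le\tfrac32\log d+\tfrac12\log r+2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:ex}. A single output rarely tells Bob which basis to measure in. When the sequence of bases is a codeword, he can decode it first and then measure every qudit in the correct basis.

\subsection{Measurement MACs}
With entanglement recycling, the gap is unbounded even when the output is classical.

\begin{theorem}\label{thm:gap}
For every integer $L\ge1$ and every $\varepsilon\in(0,1)$, there is a measurement MAC $\cN$ with $\log\dim A_k=L+O(\varepsilon^{-1}\log(2L/\varepsilon))$ and the following properties.
\begin{enumerate}
\item $(L,L)\in\ER(\cN)$, and $\Sigma(\Cfb(\cN))\le2L+\varepsilon$.
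\item $\frac1n\Sigma(\PD(\cN^{\otimes n}))\le\varepsilon$ for every $n$.
\item Codes without feedback achieve a sum rate of at most $\varepsilon$. So do feedback codes in which the transmitters have only classical memory.
\end{enumerate}
\end{theorem}

For fixed $\varepsilon$ and large $L$, each transmitter thus sends almost one bit per input qubit. The last item covers every classical feedback scheme run over fixed input states, including those of \cite{CL,BL,VP}. For the single-letter region $\PD$, an unbounded gap is also typical.

\begin{theorem}\label{thm:rand}
Let $\cN$ measure $\mathbb C^d\otimes\mathbb C^d$ in a Haar-random orthonormal basis, fixed for all uses and known to all parties. There is an absolute constant $C$ such that, with probability tending to one as $d\to\infty$,
\[
\Sigma(\PD(\cN))\le C\qquad\text{and}\qquad\Sigma(\ER(\cN))\ge\tfrac14\log d-1 .
\]
\end{theorem}

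Both theorems are proved in Appendix~\ref{app:ex}.

\section{Summary and Discussion}\label{sec:sum}
We enlarged the partial decode region of \cite{LP} in two ways. Decoding before measuring lets Bob adapt his instrument to the cooperative codeword. Measuring after decoding lets him renew the transmitters' entanglement. The second mechanism bears on the question raised in \cite{LP} of how feedback compares with entanglement assistance. Whenever a configuration has $\eout>\ein$, feedback supplies its entanglement at rate costs $\kappa_1$ and $\kappa_2$, and at no cost if the recovered states are pure.

We do not claim that $\ER$ is the capacity region in general. It does not incorporate the classical refinements of \cite{BL,VP}, or the sender--receiver entanglement of \cite{BDSS,SS}, and we have not bounded the sizes of the auxiliary systems. The feedback capacity region of the qubit SWAP channel remains open.

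\appendices

\section{Packing, Dilution, and Distillation}\label{app:tools}

\begin{lemma}[Packing]\label{lem:pack}
Let $(S_0,S,X_1,X_2)\sim p_{S_0S}\,p_{X_1|S_0S}\,p_{X_2|S_0S}$, and assign a state on $B$ to each value of this tuple. Draw a sequence $\mathbf s_0$, then codewords $\mathbf s(m_0)$, then codewords $\mathbf x_k(m_0,m_k)$, for $m_j\in[1:2^{n\rho_j}]$. Each is drawn memorylessly and conditionally independently, given the sequences on which it is superposed. Suppose that each of the inequalities
\begin{align*}
\rho_1&\le I(X_1;B|S_0SX_2),&\rho_1+\rho_2&\le I(X_1X_2;B|S_0S),\\
\rho_2&\le I(X_2;B|S_0SX_1),&\rho_0+\rho_1+\rho_2&\le I(SX_1X_2;B|S_0)
\end{align*}
is strict or has zero left-hand side. Then there is a POVM on $B^n$, depending on the codebook, that decodes $(m_0,m_1,m_2)$ from the corresponding product state. Its error probability, averaged over the codebook, tends to zero uniformly in the messages.
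\end{lemma}

This is the multiparty packing lemma \cite[Lem.~2]{Ding} for a network with four vertices, combined with the quantum Stein lemma \cite{HP}. Messages of rate zero are treated as known. With $X_1,X_2$ constant, the only condition is on $\rho_0$ and $I(S;B|S_0)$.

\begin{lemma}[Gentle measurement {\cite[Sec.~9.4]{WildeBook}}]\label{lem:gentle}
Let $\{\Delta_m\}$ be a POVM, possibly acting on a subsystem of $\rho$, with $\Tr(\Delta_{m^*}\rho)\ge1-\epsilon$. Then
\[
\Bigl\|\sum_m\sqrt{\Delta_m}\,\rho\sqrt{\Delta_m}\otimes\proj m-\rho\otimes\proj{m^*}\Bigr\|_1\le3\sqrt\epsilon .
\]
\end{lemma}

\begin{lemma}[Entanglement manipulation]\label{lem:ent}
Fix $\delta>0$. Two parties can perform the following tasks by local operations and classical communication. In (a) and (b), the error in trace norm vanishes as $N\to\infty$.
\begin{enumerate}
\item[(a)] \emph{Dilution} \cite{LoP}. Convert $N(H(E_1)_\psi+\delta)$ ebits into $N$ copies of a pure state $\psi_{E_1E_2}$, using $o(N)$ classical bits.
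\item[(b)] \emph{Hashing} \cite[Thm.~10 and Rem.~11 of the arXiv version]{DW}. If $I(F_1\rangle F_2)_\tau>\delta$, convert $\tau^{\otimes N}$ into $N(I(F_1\rangle F_2)-\delta)$ ebits. The only communication is one message of $N(H(F_1)-I(F_1\rangle F_2)+\delta)$ bits from the holder of $F_1$.
\item[(c)] \emph{Recurrence} \cite[Sec.~VI]{HH}. If $D$ is a power of two and $\Tr(\Phi_D\tau)>1/D$, convert finitely many copies of $\tau$ into a state as close to $\Phi_D$ as desired, using finitely many classical bits. The twirl in \cite{HH} can be taken over the Clifford group.
\end{enumerate}
\end{lemma}

\section{Proof of Theorems~\ref{thm:DM} and~\ref{thm:ER}}\label{app:ach}

\subsection{One Round of Block Markov Coding}
Fix a configuration, without assuming $\eout>\ein$, and put $\tau_{WF_1F_2}=\sum_wp_W(w)\proj w\otimes\tau^w$.

\begin{lemma}\label{lem:round}
Let $(r_1,r_2)\in\mathcal P(\omega)$, $\delta\in(0,\frac12)$, $T=\lceil1/\delta\rceil$, and $N=nT$. Suppose that the transmitters share $\psi^{\otimes N}$. There is a protocol with $N+1$ channel uses in which Alice~$k$ sends a message $m_k$ of $(1-2\delta)Nr_k$ bits, and Bob announces a sequence $W^N$. The joint state of Bob's estimates, $W^N$, and $F_1^NF_2^N$ differs from
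\[
\proj{m_1,m_2}\otimes\tau_{WF_1F_2}^{\otimes N}
\]
by a trace norm that vanishes as $n\to\infty$, uniformly in $(m_1,m_2)$.
\end{lemma}

We prove the lemma in the following six steps.

\subsubsection{Rate splitting}
Set
\begin{gather*}
r_1'=\min\{r_1,I(V_1;Z|QUX_2)\},\qquad r_2'=\min\{r_2,I(V_2;Z|QUX_1)\},\qquad r_k''=r_k-r_k',\\
r_a=\min\{r_1'+r_2',I(Q;B)\},\qquad r_b=r_1'+r_2'-r_a .
\end{gather*}
With $S=(U,V_1,V_2)$, we claim that
\begin{equation}\label{eq:split}
\begin{aligned}
r_1''&\le I(X_1;\bar BZ|QSX_2),&\quad r_1''+r_2''&\le I(X_1X_2;\bar BZ|QS),\\
r_2''&\le I(X_2;\bar BZ|QSX_1),&\quad r_b+r_1''+r_2''&\le I(SX_1X_2;\bar BZ|Q).
\end{aligned}
\end{equation}
Given $(Q,U,X_2)$, the variable $V_2$ is independent of $(V_1,X_1,\bar B,Z)$. Hence the bound on $r_1''$ follows from the first line of \eqref{eq:P}, and the bound on $r_2''$ is symmetric. If both $r_k''$ are positive, the bound on their sum is the third line of \eqref{eq:P}. Otherwise it follows from the individual bounds. If $r_b>0$, then $r_b+r_1''+r_2''=r_1+r_2-I(Q;B)$, and the last bound follows from the fourth line of \eqref{eq:P}. If $r_b=0$, it follows from the bound on $r_1''+r_2''$.

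Now multiply all the split rates by $1-\delta$, keeping their names. Each inequality in \eqref{eq:split}, and each of $r_a\le I(Q;B)$, $r_1'\le I(V_1;Z|QUX_2)$, and $r_2'\le I(V_2;Z|QUX_1)$, is then strict or has zero left-hand side.

In block $t\in[1:T]$, Alice~$k$ has submessages $m'_{k,t}$ and $m''_{k,t}$ of $nr_k'$ and $nr_k''$ bits. The submessages with $t=0$ or $t=T$ are fixed in advance. She can thus send $(T-1)n(1-\delta)r_k\ge(1-2\delta)Nr_k$ bits. The concatenation of $m'_{1,t-1}$ and $m'_{2,t-1}$ is cut into strings $a_t$ and $b_t$ of $nr_a$ and $nr_b$ bits.

\subsubsection{Codebook generation}
Independently for each block, draw a memoryless superposition codebook
\begin{align*}
\mathbf q(a)&\sim p_Q,&\mathbf v_k(a,b,m_k')&\sim p_{V_k|QU},\\
\mathbf u(a,b)&\sim p_{U|Q},&\mathbf x_k(a,b,m_k',m_k'')&\sim p_{X_k|QUV_k}.
\end{align*}
Bob draws the codebooks himself and announces them after one idle channel use. The average over codebooks is therefore part of the protocol.

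\subsubsection{Encoding}
In block $t$, Alice~$k$ computes $(a_t,b_t)$ from her own previous submessage and her estimate of the other one. She looks up $\mathbf q$ and $\mathbf x_k$. At position $i$ she applies $\mathcal E_k^{q_i,x_{k,i}}$ to her half of a fresh copy of $\psi$, sends $A_k$, and stores $F_k$.

\subsubsection{Feedback generation}
Bob stores the $n$ outputs of the block. Then the following steps take place.
\begin{enumerate}
\item[(D1)] Bob estimates $a_t$ from $B^n$. He applies $\Gamma^{q_i(\hat a_t)}$ to each $B_i$ and announces the outcomes $\mathbf z$.
\item[(D2)] Alice~1 estimates $m'_{2,t}$ from $(\mathbf x_1,\mathbf z)$, and Alice~2 estimates $m'_{1,t}$ from $(\mathbf x_2,\mathbf z)$.
\end{enumerate}

\subsubsection{Backward decoding}
After block $T$, Bob performs the following step for $t=T,\dots,1$.
\begin{enumerate}
\item[(D3)] Using his estimates of $a_t$, $m'_{1,t}$, and $m'_{2,t}$, he estimates $(b_t,m''_{1,t},m''_{2,t})$ from the systems $\bar B^nZ^n$ of block $t$. The pair $(a_t,b_t)$ then gives $(m'_{1,t-1},m'_{2,t-1})$.
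\end{enumerate}
Finally, Bob reconstructs all the codewords, applies $\Lambda^{q_i,x_{1,i},x_{2,i},z_i}$ to each $\bar B_i$, and announces $W^N$. Every decoding POVM $\{\Delta_m\}$ is implemented with Kraus operators $\sqrt{\Delta_m}$.

\subsubsection{Error analysis}
Fix the messages. Define an \emph{ideal process} in which every decoding measurement is skipped and the correct value is written into the estimate register. Given the codebook, a block of the ideal process is in the product of the states $\omega^{q_ix_{1,i}x_{2,i}}$, both before and after the instruments. The transmitted tuples $(q_i,x_{1,i},x_{2,i})$ are i.i.d.\ over the $N$ positions when the codebooks are random. So the ideal process ends exactly in the state displayed in the lemma.

We choose each decoder so that its expected error probability \emph{on the ideal state} vanishes.
\begin{itemize}
\item In (D1), use a POVM that depends only on the codewords $\mathbf q(a)$. Averaging over the other layers leaves the state $\bigotimes_i\omega_B^{q_i(a_t)}$, where $\omega_B^q$ is the average output given $Q=q$. Lemma~\ref{lem:pack} applies with $S=Q$ and rate $r_a$.
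\item In (D2), Alice~1 uses a decoder that depends only on $\mathbf q(a_t)$, $\mathbf u(a_t,b_t)$, and the codewords $\mathbf v_2(a_t,b_t,\cdot)$. After averaging over the remaining codewords, $(\mathbf x_1,\mathbf z)$ is the output of the memoryless channel $p_{X_1Z|QUV_2}$. Lemma~\ref{lem:pack} applies with $S_0=(Q,U)$, $S=V_2$, and rate $r_2'$, since $I(V_2;X_1Z|QU)=I(V_2;Z|QUX_1)$. Alice~2 is symmetric.
\item In (D3), fix $(a_t,m'_{1,t},m'_{2,t})$. Given $\mathbf q(a_t)$, the triples $(\mathbf u,\mathbf v_1,\mathbf v_2)$ for different $b$ are independent. By \eqref{eq:split}, Lemma~\ref{lem:pack} applies with $S_0=Q$, $S=(U,V_1,V_2)$, and output $\bar BZ$.
\end{itemize}

There are at most $4T$ decoding measurements. For a given codebook, let $\epsilon_j$ be the error probability of the $j$th one on the ideal state. Consider the process in which the first $j$ measurements are ideal and the rest are real. By Lemma~\ref{lem:gentle} and the contractivity of the trace norm, the final states for $j-1$ and $j$ differ by at most $3\sqrt{\epsilon_j}$. After averaging over the codebooks, the real and ideal final states differ by at most $3\sum_j\sqrt{\mathbb E\epsilon_j}\to0$. This proves Lemma~\ref{lem:round}. \qed

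Taking $E_k$ and $F_k$ trivial, and letting $n\to\infty$ and then $\delta\to0$, proves Theorem~\ref{thm:DM}. \qed

\subsection{Starting Without Entanglement}
From now on, assume $\eout>\ein$, and let $\delta>0$ satisfy $\ein+\delta<\eout-\delta$. Suppose that the transmitters hold $\tau_{WF_1F_2}^{\otimes N}$ and both know $W^N$. They sort the positions by the value of $W$. For each $w\in\mathcal W_k$, they apply Lemma~\ref{lem:ent}(b) with Alice~$k$ sending the message. By the law of large numbers,
\begin{equation}\label{eq:hash}
\text{they obtain }N(\eout-\delta)\text{ ebits, and Alice }k\text{ sends }N(\kappa_k+\delta)\text{ bits,}
\end{equation}
with vanishing error. We call these bits her \emph{syndrome}. The two syndromes come from disjoint positions, so neither depends on the other.

\begin{lemma}[Start-up]\label{lem:start}
If some configuration has $\eout>\ein$, there is a constant $c$ such that each of the following can be done with at most $c\ell$ channel uses, no prior entanglement, and error vanishing as $\ell\to\infty$.
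\begin{enumerate}
\item[(i)] Either transmitter sends $\ell$ bits to Bob, and through him to the other transmitter.
\item[(ii)] The transmitters generate $\ell$ ebits.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $\cN(\theta\otimes\varphi)$ is independent of $\theta$ for every $\varphi$. Product states span all operators, so $\cN$ discards $A_1$. The ensemble $\{p_W(w),\tau^w\}$ is then obtained from $\psi$ by local operations and classical communication between Alice~1 and a laboratory containing Alice~2 and Bob. The entanglement of formation $E_F$ does not increase on average under such operations \cite{BDSW}. Also $e_k(w)\le E_F(\tau^w)$, by convexity of the coherent information. Hence $\eout\le\ein$, a contradiction.

So for some $\varphi$, two inputs of Alice~1 give different outputs. A suitable measurement turns them into a classical channel of positive capacity, and Shannon's theorem applies. The same argument works for Alice~2.

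(ii) Let $D=2^{N(\ein+\delta)}$ and $D'=2^{N(\eout-\delta)}$. Consider the following procedure. The transmitters dilute $\Phi_D$ into $\psi^{\otimes N}$. Bob announces $N$ i.i.d.\ triples $(q,x_1,x_2)$, and the transmitters encode accordingly. Bob applies $\Gamma$ and $\Lambda$ and announces $W^N$. The transmitters then distill as in \eqref{eq:hash}. All their messages are sent as in (i).

This procedure defines a channel $\mathcal T_N$ from the initial shared system to the final one, and $\Tr[\Phi_{D'}\mathcal T_N(\Phi_D)]\to1$. Fix $N$ so that this overlap is at least $\frac12$ and $D'>2D$. We use the standard device of replacing $\Phi_D$ by the separable state $\sigma=\frac1D\sum_i\proj{ii}$, which the transmitters prepare from a random $i$ announced by Bob. Since $\sigma\ge\Phi_D/D$,
\[
\Tr[\Phi_{D'}\mathcal T_N(\sigma)]\ge\frac1{2D}>\frac1{D'} .
\]
Apply Lemma~\ref{lem:ent}(c) to copies of $\mathcal T_N(\sigma)$, sending its finitely many bits with a sufficiently reliable code from (i). This gives one fixed protocol, with finitely many channel uses, whose output is close enough to $\Phi_{D'}$ to have positive coherent information. Repeat it independently and apply Lemma~\ref{lem:ent}(b), again using (i). The number of channel uses is linear in the number of ebits produced.
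\end{proof}

\subsection{Proof of Theorem~\ref{thm:ER}}
Let $R_1,R_2\ge0$, put $r_k=R_k+\kappa_k$, and assume $(r_1,r_2)\in\mathcal P(\omega)$. The code has $M$ rounds. First, the transmitters use Lemma~\ref{lem:start}(ii) to generate $2N(\ein+\delta)$ ebits for rounds $1$ and $2$. Round $j$ has four steps.
\begin{enumerate}
\item The transmitters dilute $N(\ein+\delta)$ ebits into $\psi^{\otimes N}$. The $o(N)$ classical bits are padded to $\delta N$ bits and sent by Lemma~\ref{lem:start}(i).
\item Alice~$k$ forms a string of $N(r_k+\delta)$ bits from $NR_k$ new message bits and her syndrome of round $j-1$, which is a dummy string for $j=1$. She sends the first $(1-2\delta)Nr_k$ bits by Lemma~\ref{lem:round}, and the other $\delta N(1+2r_k)$ bits by Lemma~\ref{lem:start}(i).
\item If $j\ge2$, Bob announces the decoded syndromes, and the transmitters complete the distillation of round $j-1$. They obtain $N(\eout-\delta)>N(\ein+\delta)$ ebits, which suffice for round $j+1$.
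\item The transmitters compute the syndromes of round $j$ from $W^N$ and their stored systems.
\end{enumerate}

For fixed $M$ and $\delta$, the number of subroutines is fixed. Replace them, in chronological order, by their exact versions. Each replacement changes the final state by a vanishing trace norm, for the following reasons. The targets of dilution and distillation are pure states, so an output close to the target is also nearly uncorrelated with all other systems. The strings in step~2 are classical, and Lemmas~\ref{lem:round} and~\ref{lem:start}(i) hold uniformly in their values. Hence it does not matter that a syndrome is correlated with stored systems. Finally, those systems are untouched while the syndrome is in transit, so the delay does not affect \eqref{eq:hash}. Thus the error probability vanishes as $N\to\infty$.

Alice~$k$ delivers $MNR_k$ message bits in at most
\[
MN(1+O(\delta))+2cN(\ein+\delta)
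\]
channel uses, where $c$ and the implied constant do not depend on $M$, $N$, or $\delta$. Other blocklengths are obtained by padding. Letting $N\to\infty$, then $M\to\infty$, and then $\delta\to0$ shows that $(R_1,R_2)\in\Cfb(\cN)$. \qed

\section{Proofs for the Comparisons}\label{app:ex}

\subsection{Proof of Lemma~\ref{lem:out}}
The first bound in \eqref{eq:P} is at most $I(V_1X_1;\bar BZ|QUX_2)\le I(X_1;B|QUX_2)$, and the second is symmetric. Data processing in the fourth bound gives \eqref{eq:o2}.

For \eqref{eq:o3}, condition everything on $(Q,U)$ and put $V=(V_1,V_2)$. We have $I(V_1;Z|X_2)\le I(VX_2;Z)=I(V;Z)+I(X_2;Z|V)$, and likewise with the indices exchanged. Since $X_1$ and $X_2$ are independent given $V$, we also have $I(X_1;Z|V)+I(X_2;Z|V)\le I(X;Z|V)$. The third bound in \eqref{eq:P} is therefore at most
\[
2I(V;Z)+I(X;Z|V)+I(X;\bar BZ|V)\le I(VX;Z)+I(VX;\bar BZ)\le I(X;Z)+I(X;B).
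\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:cq}}
\subsubsection{Sum capacity}
Let $Q$ be uniform on $\mathcal S$ and let $U$ be constant. Let $V_k=X_k$ be independent and uniform on $\mathbb F_d$, and let Alice~$k$ send $(X_k,Q)$. The instrument $\Gamma^q$ measures the qudit in the basis $\{\phi_{(a,q)}\}_a$, so $Z=X_1+X_2$. Since $I(Q;B)\ge I(Q;G)=\gamma$, the set $\mathcal P(\omega)$ contains all pairs with $R_k\le\log d$ and $R_1+R_2\le\log d+\gamma$. By \eqref{eq:gamma}, it reaches the sum rate $\log d+\gamma$.

Conversely, every output has relative entropy at most $\log d+\gamma$ from the maximally mixed state. So the Holevo information is at most $\log d+\gamma$. Merging the transmitters gives an entanglement-breaking single-user channel, whose feedback capacity equals its Holevo information \cite{BN}.

\subsubsection{A bound for fixed measurements}
Let $Y$ have any distribution on $\mathbb F_d^r$, and let $Z$ be the outcome of a fixed POVM on $\phi_Y$. We claim that
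\begin{equation}\label{eq:lock}
I(Y;Z)\le\log d+\log r+\frac{\log d-H(Y)}r .
\end{equation}
We use Mordell's moment argument \cite{Mordell}. For a unit vector $v$, expand $\sum_y|\langle v|\phi_y\rangle|^{2r}$ and use the orthogonality of characters. The result is the sum of $\prod_{l=1}^r\bar v_{j_l}v_{j'_l}$ over all pairs of tuples $(j_l),(j_l')\in\mathbb F_d^r$ whose first $r$ power sums agree. Since $r<d$, Newton's identities show that such tuples are rearrangements of each other. Hence
\[
\sum_y|\langle v|\phi_y\rangle|^{2r}\le r!\le r^r .
\]
We may refine the POVM to elements $\mu_z\proj{v_z}$ with unit vectors $v_z$ and $\sum_z\mu_z=d$. Comparing the outcome with the distribution $\mu_z/d$ gives $I(Y;Z)\le\log d+\mathbb E\log|\langle v_Z|\phi_Y\rangle|^2$. By Jensen's inequality,
\[
r\,\mathbb E\log|\langle v_Z|\phi_Y\rangle|^2+H(Y|Z)
=\mathbb E\log\frac{|\langle v_Z|\phi_Y\rangle|^{2r}}{p(Y|Z)}\le r\log r .
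\]
The Holevo bound gives $H(Y|Z)\ge H(Y)-\log d$, and \eqref{eq:lock} follows.

\subsubsection{The partial decode region}
Add \eqref{eq:o2} and \eqref{eq:o3} with $Q$ constant:
\begin{equation}\label{eq:three}
2(R_1+R_2)\le I(X;B)+I(X;B|U)+I(X;Z|U).
\end{equation}
By data processing, we may replace each $X_k$ by the actual classical input of the channel. These inputs are still independent given $U$. Write $S_k$ for their second components, and $Y$ for the label of the output qudit, so that $H(Y)\ge H(S_1)$.

Let $G'=S_1$ if $S_1=S_2$, and $G'=\bot$ otherwise. Then $H(G')\le H(S_1)+1$. On $[0,1]$ we have $-x\log x\le1.07\sqrt x$ and $-x\log x\le0.54$. By the Cauchy--Schwarz inequality,
\[
H(G'|U=u)\le0.54+1.07\sum_s\sqrt{p_{S_1|U}(s|u)\,p_{S_2|U}(s|u)}\le2 .
\]
The coin $K$ is independent of $(U,X)$, so conditioning on it cannot decrease any term in \eqref{eq:three}. Given $K=1$, the symbol $G$ depends on the inputs only through $G'$. Given $K=0$, it is independent of the inputs, and $Z$ is the outcome of a fixed POVM on $\phi_Y$. The qudit contributes at most $\log d$ to each mutual information. Using \eqref{eq:lock} for the last line, we obtain
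\begin{align*}
I(X;B)&\le\log d+\tfrac1r(H(S_1)+1),\\
I(X;B|U)&\le\log d+\tfrac2r,\\
I(X;Z|U)&\le\tfrac1r(\log d+2)+\log d+\log r+\tfrac1r(\log d-H(S_1)).
\end{align*}
The terms $H(S_1)$ cancel in the sum. Since $r\ge\max\{3,\log d\}$,
\[
2(R_1+R_2)\le3\log d+\log r+\frac{2\log d+5}r\le3\log d+\log r+4 .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}
\subsubsection{The channel}
We combine a test that gates the data, as in the game-based MACs of \cite{Leditzky}, with a random unitary that suppresses classical information, as in \cite{BDSS,SS}. Put
\[
\eta=\varepsilon/2,\qquad \nu=\lceil4L/\varepsilon\rceil,\qquad \ell=\lfloor\eta^{-1}\log\nu\rfloor+1,\qquad m=2^\ell ,
\]
and let $\mathcal G$ be the Clifford group on $\ell$ qubits. Each input consists of a data register of dimension $2^L$, a test register of dimension $\nu$, and a swap register of dimension $m$. The output is $B=(Y,G)$.
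\begin{itemize}
\item The data registers are measured in the computational basis. The two test registers are measured with $\{\Phi_\nu,I-\Phi_\nu\}$. On the first outcome, $Y$ is the pair of data values. On the second, $Y$ is uniform on $\{0,1\}^{2L}$.
\item With probability $1-\eta$, independently of everything else, $G=\bot$. Otherwise $G\in\mathcal G$ is the outcome of the POVM $\bigl\{\frac{m^2}{|\mathcal G|}(g\otimes I)\Phi_m(g\otimes I)^\dagger\bigr\}_{g\in\mathcal G}$ on the two swap registers.
\end{itemize}

\subsubsection{Achievability}
Let $Q,U,V_1,V_2,Z$ be constant, let $\Gamma$ be the identity, and let $\psi=\Phi_\nu$. Alice~$k$ writes a uniform $X_k$ into her data register and places $E_k$ in her test register. She prepares her swap register and $F_k$ in the state $\Phi_m$. Then $Y=(X_1,X_2)$, so $(L,L)\in\mathcal P(\omega)$.

Take $J=G$, let $\mathcal W_1$ be the event $G\ne\bot$, and let $\mathcal W_2$ be empty. On $\mathcal W_1$, the state $\tau^w$ is pure and maximally entangled. Thus $\kappa_1=\kappa_2=0$ and $\eout=\eta\ell>\log\nu=\ein$. Hence $(L,L)\in\ER(\cN)$.

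\subsubsection{Upper bounds}
Suppose that the swap registers are in a pure state $\sum_{i,j}K_{ij}\ket{ij}$. The POVM gives $g$ with probability $P(g)=\frac m{|\mathcal G|}|\Tr\,g^\dagger K|^2$. The $2$-design property and the Haar moment formula \cite{CS} give
\[
\frac1{|\mathcal G|}\sum_g|\Tr\,g^\dagger K|^4=\frac2{m^2-1}\Bigl(1-\frac{\Tr[(K^\dagger K)^2]}m\Bigr)\le\frac2{m^2},
\]
because $\Tr[(K^\dagger K)^2]\ge1/m$. So $D(P\|\mathrm{unif})\le\log\bigl(|\mathcal G|\sum_gP(g)^2\bigr)\le1$. By convexity, this also holds for mixed states.

Let $\pi$ be the product distribution in which $Y$ is uniform, and $G$ equals $\bot$ with probability $1-\eta$ and is otherwise uniform. Apply the chain rule for relative entropy, using convexity for $Y$ and the preceding bound for $G$ given $Y$. For every input state $\rho$,
\begin{equation}\label{eq:lin}
D(\cN(\rho)\|\pi)\le2L\,\Tr(\Phi_\nu\rho_{\mathrm{test}})+\eta .
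\end{equation}

Consider a feedback code with message pair $\mathsf M$, and let $Z_i$ denote both feedback symbols at time $i$. The outputs are classical, so Bob's memory state is determined by the outputs and feedback symbols so far. In particular, $Z_i$ is independent of $\mathsf M$ given $(B^i,Z^{i-1})$. Let $\rho_i$ be the $i$th input state conditioned on $(\mathsf M,B^{i-1},Z^{i-1})$. By \eqref{eq:lin},
\begin{equation}\label{eq:chain}
I(\mathsf M;B^nZ^{n-1})=\sum_iI(\mathsf M;B_i|B^{i-1}Z^{i-1})
\le\sum_i\mathbb E\,D(\cN(\rho_i)\|\pi)
\le\sum_i\Bigl(2L\,\Tr\bigl[\Phi_\nu(\mathbb E\rho_i)_{\mathrm{test}}\bigr]+\eta\Bigr).
\end{equation}
Fano's inequality now gives $\Sigma(\Cfb)\le2L+\eta$.

The state $\mathbb E\rho_i$ is the unconditioned $i$th input. It is separable if there is no feedback, and also if the transmitters have only classical memory. A separable state has overlap at most $1/\nu$ with $\Phi_\nu$. In these two cases \eqref{eq:chain} is at most $n(2L/\nu+\eta)\le n\varepsilon$, which proves item~3. The same calculation, with no feedback and $\mathsf M=(X_1,X_2)$, gives $I(X_1X_2;B^n)\le n\varepsilon$ for any ensemble of product states on $A_1^n\otimes A_2^n$. Item~2 follows from \eqref{eq:o2}. \qed

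\subsection{Proof of Theorem~\ref{thm:rand}}
We use the concentration method of \cite{HLW,ASW}. L\'evy's lemma states that a $1$-Lipschitz function $\mathsf f$ of a uniform unit vector in $\mathbb C^{d^2}$ satisfies $\Pr(\mathsf f>\mathbb E\mathsf f+t)\le2e^{-c_0d^2t^2}$, where $c_0>0$ is absolute. Denote the basis by $\{\zeta_y\}$.

\subsubsection{The partial decode region}
Let $\|v\|_{(4)}=(\sum_y|\langle\zeta_y|v\rangle|^4)^{1/4}$. For a fixed unit vector $v$, the coordinates $\langle\zeta_y|v\rangle$ form a uniform unit vector, and $\mathbb E\|v\|_{(4)}^4=2/(d^2+1)$. Therefore
\[
\Pr\bigl(\|v\|_{(4)}>(2+C_1)d^{-1/2}\bigr)\le2e^{-c_0C_1^2d}.
\]
The unit sphere of $\mathbb C^d$ has a $\frac14$-net with at most $9^{2d}$ points. Choose $C_1$ with $c_0C_1^2>4\ln9$. With probability tending to one, $\|v_1\otimes v_2\|_{(4)}\le(2+C_1)d^{-1/2}$ for all pairs of net points. By bilinearity, the supremum over all pairs of unit vectors is at most twice the maximum over the net. So every pure product input satisfies
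\[
D\bigl(\cN(\proj{v_1}\otimes\proj{v_2})\,\|\,\mathrm{unif}\bigr)\le\log\bigl(d^2\|v_1\otimes v_2\|_{(4)}^4\bigr)\le4\log(4+2C_1)=:C .
\]
Convexity and \eqref{eq:o2} give $\Sigma(\PD)\le C$.

\subsubsection{Achievability}
Write $\ket{\zeta_y}=\sum_{i,j}(K_y)_{ij}\ket{ij}$, and let $\|\cdot\|_p$ be the Schatten norm. We have $\mathbb E\|K_y\|_4^4=2d/(d^2+1)$ (see \cite{HLW}). Apply L\'evy's lemma with $t=0.1\,d^{-1/4}$ and take a union bound over $y$. With probability tending to one, $\|K_y\|_4^4\le3/d$ for all $y$. Each $\zeta_y$ then has entanglement entropy at least $\log(d/3)$. H\"older's inequality gives $\|K_y\|_1^2\|K_y\|_4^4\ge1$. Hence the unitary polar factor $O_y$ of $K_y$ satisfies
\[
\langle\zeta_y|(O_y\otimes I)\Phi_d(O_y\otimes I)^\dagger\ket{\zeta_y}=\|K_y\|_1^2/d\ge\tfrac13 .
\]

Take $\psi=\Phi_d$, let $U,V_1,V_2,X_2,Z$ be constant, and let $\Gamma$ be the identity. Let $Q\in\{0,\star\}$, with $\Pr(Q=\star)=\frac35$.

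When $Q=0$, Alice~1 draws a uniform basis label $X_1$ and applies $O_{X_1}$, and both transmitters send their halves of $\psi$. Then $B=X_1$ with probability at least $\frac13$. Fano's inequality gives $I(X_1;B|Q=0)\ge\frac23\log d-1$.

When $Q=\star$, Alice~$k$ sends half of a locally prepared $\Phi_d$, and keeps the other half together with $E_k$. Given $J=B=y$, the retained state is the product of $\Phi_d$ and the complex conjugate of $\zeta_y$.

Let $\mathcal W_1$ be the event $Q=\star$ and let $\mathcal W_2$ be empty. Then $\kappa_1=\kappa_2=0$, and for $d>27$,
\[
\eout\ge\tfrac35(2\log d-\log3)>\log d=\ein .
\]
So $\ER(\cN)$ contains $(R_1,0)$ with $R_1=\frac25(\frac23\log d-1)\ge\frac14\log d-1$. \qed

\end{document}
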